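# Sharp Convergence Rates for Noisy Expected Hypervolume Improvement with Finitely Many Posterior Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy expected hypervolume improvement (NEHVI) is a standard acquisition function for Bayesian optimization of $M$ noisy objectives. It is computed from $N$ posterior samples, each with its own cached Pareto frontier. This approximation is consistent for a single decision as $N\to\infty$. However, $N$ is held fixed in practice while the number of evaluations $n$ grows. We show that this changes the rate of convergence. For every fixed $N$ and every $M\ge2$, the worst-case exponent of the hypervolume regret over finite-rank Gaussian priors is exactly $1/(2M)$. For $M\ge3$ we determine the whole trade-off on a linear test problem. With $t^a$ samples at step $t$, the regret exponent is $\min\{(1+2a)/(2M),\,1/(M-1)\}$, up to an error that vanishes as the input dimension grows. Exact NEHVI attains the optimal exponent $1/(M-1)$ there, whereas too few samples cause the center of the frontier to be neglected. With three objectives, matching exact NEHVI takes about as many samples as there have been evaluations. Finally, we prove that one sample suffices if hypervolume improvement is replaced by a maximin margin.

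## 1 Introduction

Multi-objective Bayesian optimization searches for good trade-offs between expensive objectives. Under observation noise, even the Pareto frontier of the evaluated designs is uncertain. Daulton, Balandat and Bakshy [5] handle this by averaging hypervolume improvement over that frontier. Their implementation draws $N=128$ posterior samples and caches a box decomposition for each. They also introduce $q$NEHVI-1, which uses a single approximate sample path. They find that it falls behind in higher dimensions and suggest that the error of the path approximation is responsible.

Time and memory grow linearly in $N$, so it is natural to ask how large $N$ must be. The available theory fixes the data and lets $N\to\infty$. We ask how many samples are needed *over a whole run* for the algorithm to converge as fast as the acquisition function it approximates. We use exact sample paths and exact maximization, so that the number of samples is the only source of error.

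**Contributions:** We prove that with any fixed number of samples, the hypervolume regret is $\tilde O((\gamma_n/n)^{1/(2M)})$, where $\gamma_n$ is the information gain (Theorem 1). Our main result (Theorem 2) shows that the exponent $1/(2M)$ cannot be improved. For $M\ge3$, it also gives matching exponents on an explicit problem for every polynomial sample schedule. In high dimension, the rate of exact NEHVI is recovered at the threshold
$$N\approx n^{\frac12+\frac1{M-1}}.$$
We then show that a single-sample margin rule has regret $\tilde O((\gamma_n/n)^{1/\max\{2,M-1\}})$ for general priors (Theorem 3). To our knowledge, these are the first convergence rates for sampled NEHVI and the first proof that it can be polynomially slower than exact NEHVI.

## 2 Preliminaries

**The objectives** $f=(f^1,\dots,f^M)$, $M\ge2$, are maximized over a compact Euclidean set $\mathcal X$. They are drawn from independent Gaussian process (GP) priors whose means and paths are Hölder continuous with some fixed exponent. An evaluation returns $f(x)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, with $\sigma>0$. Superscripts index objectives, vector inequalities are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

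**Candidates** $x_1,x_2,\dots$ are selected one at a time and evaluated in batches of a fixed size $q\ge1$. Let $X_t=\{x_1,\dots,x_t\}$. The history $\mathcal H_t$ consists of $X_{t-1}$, the observations from completed batches, and the samples drawn before step $t$. Let $\sigma_t(x)$ be the largest of the $M$ posterior standard deviations at $x$. The maximum information gain is
$$\gamma_n=\max\ \tfrac12\sum_m\log\det(I+\sigma^{-2}K^m),$$
where $K^m$ is the prior covariance matrix of $f^m$ at $n$ designs and the maximum is over the designs. It is $O(\log n)$ for finite-rank kernels and polylogarithmic for squared exponential kernels [14].

Constants $c,C>0$ may change from line to line. They may depend on the problem and on $q$, but not on $n$.

## 3 Related Work

NEHVI [5] combines expected hypervolume improvement [8] with the treatment of noise in [11]. Its sample average approximation is consistent for a single acquisition problem [2, 5], which does not determine the regret of a run. Takeno [16] carries a Monte Carlo error bound through to a regret upper bound for a single-objective variance reduction rule. In contrast, we obtain upper and lower bounds whose exponents agree.

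The single-sample rule is close to TSEMO [4] and is a form of myopic posterior sampling [10]. Asymptotic convergence has been studied for a different Thompson sampling rule [12]. Hypervolume regret bounds are known for random scalarizations [9, 19] and for an upper confidence bound rule that seeks a set of fixed size [17]. For linear objectives, Zhang [19] proves an upper bound whose dominant term is $n^{-1/(M+1)}$, and shows that no algorithm can beat $n^{-1/(M-1)}$ in general. We use a version of that packing bound.

The margin in Theorem 3 is not new. It is the maximin improvement [3, 15], truncated at the reference point. Wedenig et al. [18] build an acquisition function from its relation to hypervolume improvement, which is essentially Lemma 1(a) below. Our contribution on this point is the regret bound.

We also use three standard tools: the equality in law of a posterior sample and the truth [13], information gain bounds [7, 14], and epochs of bounded information gain [1].

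## 4 Background on Noisy Expected Hypervolume Improvement

We place the reference point at the origin.

**Definition 1.** The hypervolume $\mathrm{HV}(P)$ is the volume of $\{z\ge0: z\le p\text{ for some }p\in P\}$. The hypervolume improvement is $\mathrm{HVI}(y\mid P)=\mathrm{HV}(P\cup\{y\})-\mathrm{HV}(P)$.

**Definition 2.** The hypervolume regret is $R_n=\mathrm{HV}(f(\mathcal X))-\mathrm{HV}(f(X_n))$.

This is the performance measure used in [5]. For a function $g$, put $I_t(x;g)=\mathrm{HVI}(g(x)\mid g(X_{t-1}))$. At step $t$, draw $N_t$ independent posterior paths $f_{t,j}$, where $N_t$ is deterministic, and define
$$\alpha_t(x)=\mathbb E[I_t(x;f)\mid\mathcal H_t],\qquad \hat\alpha_t(x)=\frac1{N_t}\sum_{j=1}^{N_t}I_t(x;f_{t,j}).$$
*Exact NEHVI* selects a maximizer of $\alpha_t$, and *sampled NEHVI* selects a maximizer of $\hat\alpha_t$. Ties are broken in any measurable way. Since $X_{t-1}$ includes pending candidates, this is sequential greedy batch selection. The case $N_t=1$ is $q$NEHVI-1 with exact paths.

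**Definition 3.** The margin of $y$ over a finite set $P$ is
$$\operatorname{mar}(y\mid P)=\Big[\min\Big\{\min_m y^m,\ \min_{p\in P}\max_m(y^m-p^m)\Big\}\Big]_+ .$$
We write $D_t(g)=\max_x\operatorname{mar}(g(x)\mid g(X_{t-1}))$. This quantity is nonincreasing in $t$.

## 5 Convergence with a Fixed Number of Samples

We first give a guarantee for every prior in Section 2.

**Theorem 1.** *Sampled NEHVI with $N_t=N$ satisfies, for $n\ge2$,*
$$\mathbb E R_n\le C\sqrt{\log(nN)}\,\Big(N\sqrt{\tfrac{1+\gamma_n}{n}}\Big)^{1/M},$$
*where $C$ does not depend on $N$.*

See Appendix B for the proof. The $M$-th root appears because a hole of depth $r$ in the frontier may offer an improvement of only $r^M$. The next section shows that this loss is real.

## 6 The Trade-off between Samples and Regret

**The shifted simplex problem:** Like the DTLZ problems [6], our test problem has variables that set the position along the frontier and variables that set the distance to it. Let $\Delta$ be the probability simplex in $\mathbb R^M$ and $B$ the closed unit ball in $\mathbb R^{d+1}$. For $x=(s,u^1,\dots,u^M)\in\Delta\times B^M$, let
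$$f^m(x)=s^m+\langle(1,\theta^m),u^m\rangle,$$
where the $\theta^m\sim\mathcal N(0,I_d)$ are independent and $\sigma=1$. The objectives are linear, and the Pareto frontier is a translate of $\Delta$. We call a design *central* if $\min_m s^m\ge1/(2M)$.

**Theorem 2.** *Consider the shifted simplex problem. Suppose that $M\ge3$ and $N_t=t^{a+o(1)}$ with $a\ge0$, or that $M=2$ and $N_t$ is constant, in which case $a=0$. For $M\ge3$, include exact NEHVI as $a=\infty$. Let*
$$\kappa=\min\Big\{\frac{1+2a}{2M},\ \frac1{M-1}\Big\},\qquad a^*=\frac12+\frac1{M-1}.$$
*The following statements hold almost surely.*

1. *For every $d\ge1$, $R_n\le n^{-\kappa+o(1)}$.*
2. *Let $k>64$ be an integer. Suppose that $d\ge k^2$, or that $d>k$ and $N_t$ is constant. Then $R_n\ge n^{-\kappa-32/k-o(1)}$.*
3. *Under the assumptions of (2), if $a<a^*$, then at most $n^{(M-1)\kappa+16M/k+o(1)}$ of the first $n$ designs are central.*

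See Appendix C for the proof. An almost sure lower bound implies the same bound in expectation. Theorems 1 and 2 therefore show that **for every fixed $N$ and every $M\ge2$, the worst-case regret exponent over finite-rank priors is exactly $1/(2M)$**. For $a<a^*$ and large $d$, the fraction of central evaluations tends to zero.

With three objectives, the exponents as $d\to\infty$ are as follows. No algorithm can exceed $1/2$ on this problem.

| Samples at step $t$ | any constant | $\sqrt t$ | $t$ | exact NEHVI |
|---|---|---|---|---|
| Regret exponent | $1/6$ | $1/3$ | $1/2$ | $1/2$ |

**An informal explanation:** At a vertex of the frontier, raising one objective by $\delta$ adds a slab of volume about $\delta$. In high dimension, nearly every sample has an optimizer of its own that beats all evaluated designs there by about $t^{-1/2}$. That design has very little true acquisition value, but it receives about $t^{-1/2}/N_t$ from the one sample that favors it. A central hole of depth $r$ is seen by all samples, but it is worth only $r^M$. Central holes therefore stop being filled when $r^M\approx t^{-1/2}/N_t$.

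**Conditional sampling:** The implementation in [5] samples $f(x)$ conditionally on cached samples of $f(X_{t-1})$. In our problem, those values determine $\theta$ once the evaluated designs span the parameter space. From then on, conditional sampling with independent base samples is the same as drawing sample paths.

## 7 Recovering the Rate with a Single Sample Path

The difficulty above comes from comparing a thin slab with a small cube by volume. The margin compares them by thickness. Consider the *margin rule*
$$x_t\in\arg\max_x\ \operatorname{mar}\big(f_{t,1}(x)\mid f_{t,1}(X_{t-1})\big).$$
Given the sampled values, one evaluation of this criterion takes $O(Mt)$ operations and needs no box decomposition.

**Theorem 3.** *For every prior in Section 2 and $n\ge2$, the margin rule satisfies*
$$\mathbb E R_n\le C(\log n)^{M/2}\Big(\frac{1+\gamma_n}{n}\Big)^{1/\max\{2,M-1\}}.$$

See Appendix D for the proof. For finite-rank priors and $M\ge3$, this is the best possible worst-case rate up to logarithms. For $M=2$, it improves the exponent from $1/4$ to $1/2$.

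## 8 Discussion

We have shown that the number of posterior samples used by NEHVI can determine its convergence exponent. In particular, a gap between NEHVI and $q$NEHVI-1 can arise in high dimension without any error in the sample paths.

Our results have several limitations. Theorem 2 is asymptotic, concerns one family of problems, and requires dimensions much larger than those in the experiments of [5]. It does not establish the cause of the gap observed there. We do not determine the trade-off for $M=2$ with growing $N_t$. We also do not analyze quasi-Monte Carlo sampling, pruning, or local acquisition optimization, and we report no experiments.

# Appendix

## A Basic Estimates

**Lemma 1.** *Let $P$ be finite and $L,\rho\ge0$.*

- *(a) $\operatorname{mar}(y\mid P)^M\le\mathrm{HVI}(y\mid P)$.*
- *(b) If $g\le L\mathbf 1$, then $\mathrm{HV}(g(\mathcal X))-\mathrm{HV}(g(X_{t-1}))\le ML^{M-1}D_t(g)$.*
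- *(c) If $y\le L\mathbf 1$ and $y\le y'+\rho\mathbf 1$, then $\mathrm{HVI}(y\mid P)\le\mathrm{HVI}(y'\mid P)+ML^{M-1}\rho$.*

*Proof.* (a) The open cube with upper corner $y$ and side $\operatorname{mar}(y\mid P)$ lies in the positive orthant, and none of its points is dominated by $P$.

(b) Put $D=D_t(g)$. If $z\le g(x)$ and $\min_m z^m>D$, then $z-D\mathbf 1$ is dominated by $g(X_{t-1})$. Translation preserves volume, and the points of $[0,L]^M$ with $\min_m z^m\le D$ have volume at most $ML^{M-1}D$.

(c) The set $[0,y]\setminus[0,y']$ is covered by $M$ slabs of thickness $\rho$ in $[0,L]^M$. ∎

Let $\Gamma_t$ be the log-determinant expression of Section 2 at the designs whose observations are available at step $t$. Then $0\le\Gamma_t\le\gamma_n$ for $t\le n$.

**Lemma 2.** *We have $\sum_{t\le n}\sigma_t(x_t)^2\le C\gamma_n$. For $i\le t$, we have $\sigma_t(x)\le\sigma_i(x)\le e^{\Gamma_t-\Gamma_i}\sigma_t(x)$.*

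*Proof.* Both statements concern only covariances, so we may treat the designs as fixed. Let $S$ be the sum of $\sigma_t(x_t)^2$ over one batch, which may be incomplete. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, the batch gains information at least $\frac12\log(1+S/\sigma^2)$. This is at least $cS$, because $S$ is bounded. The gains sum to at most $\gamma_n$.

For each $m$, the logarithm of the ratio of the standard deviations of $f^m(x)$ at steps $i$ and $t$ is the information that the intervening observations carry about $f^m(x)$. It lies between $0$ and $\Gamma_t-\Gamma_i$. ∎

**Lemma 3.** *Fix $n\ge2$ and put $\bar N=\max_{t\le n}N_t$. Let $b=C\sqrt{\log(n\bar N)}$ with $C$ large, and let $\omega_t(x)=b\sigma_t(x)+1/n$. There is an event $E_n$ of probability at least $1-(n\bar N)^{-4}$ on which, for all $t\le n$, $j$ and $x$,*
$$\|f(x)\|_\infty,\ \|f_{t,j}(x)\|_\infty\le b,\qquad\|f_{t,j}(x)-f(x)\|_\infty\le\omega_t(x).\tag{1}$$
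*On $E_n$,*
$$\sum_{t\le n}\max_jI_t(x_t;f_{t,j})\le Cb^M\sqrt{n(1+\gamma_n)}.\tag{2}$$

*Proof.* Each $f_{t,j}$ has the prior as its marginal law. By Fernique's theorem, the Hölder norms (including the supremum) of these paths and of $f$ have sub-Gaussian tails. They are therefore all at most $b$, except with probability $(n\bar N)^{-4}/2$.

The functions $\sigma_t$ are Hölder with a deterministic constant, because conditioning reduces the variance of increments. Given $\mathcal H_t$, each coordinate of $f_{t,j}(x)-f(x)$ is centered Gaussian with variance at most $2\sigma_t(x)^2$. Take a net of $\mathcal X$, of size polynomial in $n\bar N$, so fine that the discretization error is at most $1/n$. A Gaussian tail bound and a union bound over the net give (1).

Put $v_i=f(x_i)-\omega_i(x_i)\mathbf 1$. By (1), $f_{t,j}(x_i)\ge v_i$ for $i<t$, and $f_{t,j}(x_t)\le v_t+2\omega_t(x_t)\mathbf 1$. Lemma 1(c) gives
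$$I_t(x_t;f_{t,j})\le\mathrm{HVI}(v_t\mid\{v_i\}_{i<t})+2Mb^{M-1}\omega_t(x_t).$$
The first terms telescope to at most $b^M$. Lemma 2 and Cauchy–Schwarz bound the sum of the second terms. ∎

## B Proof of Theorem 1

By Lemma 1(a) and the choice of $x_t$,
$$D_t(f_{t,1})^M\le\max_xI_t(x;f_{t,1})\le N\hat\alpha_t(x_t).$$
The variable $D_t(f_{t,1})$ has the same law as $D_t(f)$, and $D_t(f)\ge D_n(f)$ for $t\le n$. Sum over $t$, take expectations, and use (2) on $E_n$. The contribution of $E_n^c$ to each $\mathbb E\hat\alpha_t(x_t)$ is at most $C(nN)^{-2}$ by Cauchy–Schwarz. Hence
$$\mathbb E D_n(f)^M\le CNb^M\sqrt{(1+\gamma_n)/n}.\tag{3}$$
Let $L=\sup_x\|f(x)\|_\infty$, which has finite moments. Lemma 1(b) and Hölder's inequality give
$$\mathbb ER_n\le M(\mathbb EL^M)^{(M-1)/M}\big(\mathbb ED_n(f)^M\big)^{1/M}.\qquad∎$$

## C Proof of Theorem 2

### C.1 Notation and Geometry

"Eventually" means almost surely for all sufficiently large indices. We write $A_t\lesssim B_t$ if, for every $\eta>0$, eventually $A_t\le t^\eta B_t$. The letter $T$ denotes a power of two, and its *block* is $[T,2T)$. Constants may now depend on $k$ and on the sample schedule. We use the following consequence of Azuma's inequality and Borel–Cantelli.

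> **(A)** If events $A_t\in\mathcal H_{t+1}$ satisfy $\mathbb P(A_t\mid\mathcal H_t)\ge(\log t)^{-C}$ for large $t$, then eventually at least $T/(\log T)^{C+1}$ of them occur in each block.

**Losses:** For $\vartheta\in\mathbb R^d$ and $u=(u_0,w)\in B$, define
$$h(\vartheta)=\sqrt{1+|\vartheta|^2},\qquad u^*(\vartheta)=\frac{(1,\vartheta)}{h(\vartheta)},\qquad\ell(\vartheta,u)=h(\vartheta)-\langle(1,\vartheta),u\rangle .$$
The last $d$ coordinates of $u^*$ form $\nabla h$, and the eigenvalues of $\nabla^2h$ lie in $[h^{-3},1]$. We have $\ell=h\cdot(1-\langle u^*,u\rangle)\ge|u-u^*|^2/2$. Also, $\ell(\vartheta,u^*(\vartheta'))$ is the first-order Taylor remainder of $h$ at $\vartheta'$. Therefore
$$\ell(\vartheta,u)\ge\tfrac12|w-\nabla h(\vartheta)|^2,\qquad\ell(\vartheta,u^*(\vartheta'))\le\tfrac12|\vartheta-\vartheta'|^2,\tag{4}$$
$$|\nabla h(\vartheta)-\nabla h(\vartheta')|\ge(1+A^2)^{-3/2}|\vartheta-\vartheta'|\quad\text{if }|\vartheta|,|\vartheta'|\le A.\tag{5}$$
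For a full parameter $\vartheta=(\vartheta^1,\dots,\vartheta^M)$, apply $h$ and $u^*$ to each objective, and put $\ell_i^m(\vartheta)=\ell(\vartheta^m,u_i^m)$. The objective vector of $x_i$ is then $f_\vartheta(x_i)=h(\vartheta)+s_i-\ell_i(\vartheta)$.

**The posterior:** At step $t$, $\theta^m$ has law $\mathcal N(\mu_t^m,\Sigma_t^m)$, where
$$(\Sigma_t^m)^{-1}=I+\sum_iw_i^m(w_i^m)^\top.$$
The sum is over $i<t$, omitting fewer than $q$ pending designs. Let $\lambda_t$ be the largest eigenvalue among the $\Sigma_t^m$. It is nonincreasing and lies in $[1/t,1]$. Put $\beta_t=\log t$ and
$$\mathcal K_t=\big\{\vartheta:\ |(\Sigma_t^m)^{-1/2}(\vartheta^m-\mu_t^m)|\le\beta_t\text{ for all }m\big\}.$$
The posterior mass outside $\mathcal K_t$ decays faster than any power of $t$. Eventually, therefore, $\mathcal K_t$ contains $\theta$ and all the sampled parameters $\theta_{t,j}$. The martingale $\mu_t$ is bounded in $L^2$, so $\sup_t|\mu_t|<\infty$ almost surely.

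**Gaps:** For $p\in\Delta$, define
$$g_t(p,\vartheta)=\min\Big\{1,\ \min_{i<t}\max_m\big(p^m-s_i^m+\ell_i^m(\vartheta)\big)\Big\},\qquad G_t(\vartheta)=\max_{p\in\Delta}g_t(p,\vartheta).$$
Since $h\ge1$, the gap $g_t(p,\vartheta)$ is the margin of $h(\vartheta)+p$, capped at $1$. Thus $G_t(\vartheta)=\min\{1,D_t(f_\vartheta)\}$. With $L=1+\max_mh(\theta^m)$, we have $D_t(f)\le L$, and Lemma 1(b) gives
$$R_{t-1}\le ML^MG_t(\theta).\tag{6}$$
The coordinates of $p-s_i$ sum to zero, so
$$\max_m(p^m-s_i^m+\ell_i^m)\ge\frac1M\max\Big\{\sum_m\ell_i^m,\ \|p-s_i\|_\infty\Big\}.\tag{7}$$

**Lemma 4.** *If $|\vartheta^m-\tilde\vartheta^m|\le\delta$ for all $m$, then $g_t(p,\tilde\vartheta)\le2g_t(p,\vartheta)+M\delta^2$.*

*Proof.* We may assume that $g=g_t(p,\vartheta)<1$. Let $i$ attain the minimum. By (7), $\ell_i^m(\vartheta)\le Mg$ for all $m$. The gradient of $\ell(\cdot,u)$ is $\nabla h-w$, whose norm is at most $\sqrt{2\ell}$ by (4). Hence
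$$\ell_i^m(\tilde\vartheta)-\ell_i^m(\vartheta)\le\delta\sqrt{2Mg}+\delta^2/2\le g+M\delta^2.\qquad∎$$

Put $Z_t=G_t(\theta)+\lambda_t$, which is nonincreasing, and $Y_t=G_t(\mu_t)+\lambda_t$, which is $\mathcal H_t$-measurable. Lemma 4 gives
$$Z_t\lesssim Y_t\lesssim Z_t,\qquad\sup_{\vartheta\in\mathcal K_t}G_t(\vartheta)\lesssim Z_t.\tag{8}$$

**Lemma 5.** *Under sampled NEHVI, $u_t^m=u^*(\bar\theta_t^m)$ for some $\bar\theta_t^m$ in the convex hull of $\{\theta_{t,j}^m\}_j$. In particular, eventually $\bar\theta_t\in\mathcal K_t$.*

*Proof.* By (7), finitely many designs leave a positive gap, so $\hat\alpha_t(x_t)>0$. Let $u'$ be the projection of $u_t^m$ onto the convex cone generated by the vectors $(1,\theta_{t,j}^m)$. The residual lies in the polar cone. Replacing $u_t^m$ by $u'$ therefore lowers no sampled value.

If $|u'|<1$, we can then increase its first coordinate, which strictly raises objective $m$ under every sample. HVI is strictly increasing in each coordinate wherever it is positive, so this contradicts maximality. Thus $|u'|=1$, which forces $u'=u_t^m$. ∎

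### C.2 Most Acquisition Values Are Small

For exact NEHVI, read $\hat\alpha_t=\alpha_t$ and $T^{-1/2-a}=0$.

**Lemma 6.** *For every $\eta\in(0,1/4)$, eventually all but $T^{1-\eta}$ steps in each block satisfy*
$$\hat\alpha_t(x_t)\le T^{4\eta}\big(Z_T/T+T^{-1/2-a}\big).$$

*Proof.* Given $\mathcal H_t$ and $x_t$, the expected decrease in regret is $\alpha_t(x_t)$. Hence
$$\mathbb E\Big[\sum_{T\le t<2T}\alpha_t(x_t)\ \Big|\ \mathcal H_T\Big]\le\mathbb E[R_{T-1}\mid\mathcal H_T]\lesssim Z_T.$$
The last step uses (6) and (8) on $\mathcal K_T$. The complement contributes less than any power of $1/T$, whereas $Z_T\ge1/T$. By Markov's inequality and Borel–Cantelli over dyadic $T$, the sum itself is $\lesssim Z_T$. So eventually
$$\alpha_t(x_t)\le T^{3\eta}Z_T/T$$
at all but $T^{1-2\eta}$ steps. This settles the exact case.

Put $H=T^{-1/2+2\eta}$. Eventually $E_{2T}$ holds. By (2), we then have $\max_jI_t(x_t;f_{t,j})\le H$ at all but $T^{1-2\eta+o(1)}$ steps.

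Fix $x$ and condition on $\mathcal H_t$. The variables $J_j=\min\{I_t(x;f_{t,j}),H\}$ are independent and satisfy $\mathbb Ee^{J_j/H}\le e^{2\alpha_t(x)/H}$. With probability at least $1-e^{-\beta_t^2}$, therefore,
$$\frac1{N_t}\sum_jJ_j\le2\alpha_t(x)+\frac{H\beta_t^2}{N_t}.$$
Eventually this holds at every point of a net of mesh $t^{-a-1}$ and polynomial size. By Lemma 1(c), $I_t(\cdot;f_\vartheta)$ is Lipschitz with constant $C(1+|\vartheta|)^M$. Both sides therefore eventually have polylogarithmic Lipschitz constants, and the inequality holds at $x_t$ with an additional error of $t^{-a-1+o(1)}$.

Outside the exceptional steps, its left side equals $\hat\alpha_t(x_t)$. Combining the bounds proves the lemma. ∎

### C.3 The Upper Bound

The next lemma finds a design whose improvement is large with substantial posterior probability.

**Lemma 7.** *Let $M\ge3$. There is a constant $C$ such that, with $\pi_t=\beta_t^{-C}$, the following holds for large $t$. Whenever $|\mu_t|\le\beta_t$, some $\mathcal H_t$-measurable design $x'$ satisfies*
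$$\mathbb P\big(I_t(x';f)\ge\pi_tY_t^M\mid\mathcal H_t\big)\ge\pi_t.$$

*Proof.* Drop the subscript $t$ and put $G=G(\mu)$.

*Case 1: $G\ge4M\beta^2\lambda$.* Let $p$ attain $G$, and take $x'=(p,u^*(\mu))$. For $\vartheta\in\mathcal K$, Lemma 4 gives $g(p,\vartheta)\ge3G/8$. By (4), each loss of $x'$ is at most $\beta^2\lambda/2\le G/8$. Its margin is therefore at least $G/4\ge Y/8$. Now apply Lemma 1(a).

*Case 2: $G<4M\beta^2\lambda$.* Put $r=\lambda/\beta^4$, so that $Y\le C\beta^6r$. Choose $m$ and a unit eigenvector $v$ of $\Sigma^m$ with eigenvalue $\lambda$ and $\langle v,\mu^m\rangle\ge0$. Mark an index $i<t$ if it is pending or if $\langle v,w_i^m\rangle^2>r$. Since $v^\top(\Sigma^m)^{-1}v=1/\lambda$, at most $q+1/(\lambda r)$ indices are marked.

The sup-norm balls of radius $Mr$ around the marked positions $s_i$ cover a fraction of $\Delta$ that is at most
$$C\big(q+1/(\lambda r)\big)r^{M-1}\le C(q+1)\beta^{-4}<1.$$
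Here we used $M\ge3$. Choose $p$ outside these balls. Let $\nu$ be obtained from $\mu$ by adding $\sqrt\lambda\,v$ to $\mu^m$, and take $x'=(p,u^*(\nu))$.

Suppose that $|\vartheta-\nu|^2\le r$. Then $\langle v,\vartheta^m\rangle\ge\sqrt\lambda/2$ and $h(\vartheta^m)\le2\beta$, so $\langle v,\nabla h(\vartheta^m)\rangle\ge\beta\sqrt r/4$. By (4), every unmarked index has
$$\ell_i^m(\vartheta)\ge(\beta/4-1)^2r/2>Mr.$$
Applying (7) to both marked and unmarked indices gives $g(p,\vartheta)\ge r$. Each loss of $x'$ is at most $r/2$, so $I_t(x';f_\vartheta)\ge(r/2)^M$.

In standardized posterior coordinates, the set $\{|\vartheta-\nu|^2\le r\}$ contains a ball of radius $\beta^{-2}$ centered at a unit vector. Its probability is at least $c\beta^{-2Md}$. ∎

**Lemma 8.** *If $N_t$ is constant, then $\lambda_t\lesssim t^{-1/2}$ for every $M\ge2$.*

*Proof.* Fix $m$. Let $\lambda$ be the top eigenvalue of $\Sigma_t^m$, with unit eigenvector $v$ chosen so that $\langle v,\mu_t^m\rangle\ge0$. Write $\theta_{t,j}^m=\mu_t^m+(\Sigma_t^m)^{1/2}\xi_j$. With a constant positive conditional probability, $|\xi_j-3v/2|\le1/2$ for all $j$.

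On this event, Lemma 5 gives $\langle v,\bar\theta_t^m\rangle\ge\sqrt\lambda$ and $|\bar\theta_t^m|\le|\mu_t|+2$. Hence
$$\sigma_t(x_t)^2\ge\lambda\langle v,w_t^m\rangle^2\ge\lambda^2/(3+|\mu_t|)^2.$$
By (A), this occurs at $T^{1-o(1)}$ steps of each large block. By Lemma 2, the left sides sum to $O(\log T)$. The top eigenvalue is nonincreasing, so its square at step $2T$ is $\lesssim1/T$. ∎

*Proof of part (1).* By (6), it suffices to prove
$$Z_t\lesssim t^{-\kappa}.\tag{9}$$

Let $M\ge3$. In the setting of Lemma 7, consider the fraction of samples whose improvement at $x'$ is at least $\pi_tY_t^M$. Its mean is at least $\pi_t$, so it is at least $\pi_t/2$ with conditional probability at least $\pi_t/2$. In that case,
$$\hat\alpha_t(x_t)\ge\pi_t^2Y_t^M/2.$$
For exact NEHVI, Lemma 7 gives this inequality directly. Apply (A) to the union of this event with $\{|\mu_t|>\beta_t\}$. Eventually, each block contains a step that satisfies both this inequality and the bound in Lemma 6. By (8) and monotonicity,
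$$Z_{2T}^M\lesssim Z_T/T+T^{-1/2-a}.$$
Let $z=\liminf_T\log(1/Z_T)/\log T$, which lies in $[0,1]$. Then $Mz\ge\min\{z+1,\ 1/2+a\}$, so $z\ge\kappa$. Monotonicity gives (9).

Let $M=2$ and let $N_t$ be constant. Then (3), Markov's inequality and Borel–Cantelli over dyadic times give $G_t(\theta)\lesssim t^{-1/4}$. Together with Lemma 8, this proves (9). ∎

### C.4 Sampled Improvement at a Vertex

In Lemmas 9 and 10, assume the hypotheses of part (3). Then $M\kappa=1/2+a\le1+\kappa$, so (9) gives $Z_T/T\lesssim T^{-1/2-a}$.

**Lemma 9.** *We have $\hat\alpha_t(x_t)\gtrsim t^{-M\kappa-15/k}$.*

*Proof.* Let $\lambda_{t,k}$ be the $k$-th largest eigenvalue of $\Sigma_t^1$. It is nonincreasing in $t$.

*Step 1: one sample offers an improvement.* Put $\delta=\lambda_{t,k}t^{-7/k}$. By (4) and (5), each set
$$\{\vartheta\in\mathbb R^d:\ |\vartheta|\le2\beta_t,\ \ell(\vartheta,u_i^1)\le\delta\},\qquad i<t,$$
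has diameter at most $C\beta_t^3\sqrt\delta$. Projecting onto the top $k$ eigenvectors bounds its posterior probability by $(C\beta_t^3)^kt^{-7/2}$. This is summable over $i<t$ and $t$. So eventually $\ell_i^1(\theta_{t,1})>\delta$ for all $i<t$.

Let $e_1$ be the first vertex of $\Delta$. Under the first sample, the design $(e_1,u^*(\theta_{t,1}))$ exceeds every earlier design by at least $\delta$ in objective 1. Its other objectives are at least $1$. Its improvement is therefore at least $\delta$, and eventually
$$\hat\alpha_t(x_t)\ge\lambda_{t,k}\,t^{-7/k}/N_t.\tag{10}$$
It remains to prove that $\lambda_{n,k}\gtrsim n^{-1/2-8/k}$.

*Step 2: few directions have large variance.* Comparing (10) with Lemma 6 at one step of each block, and using monotonicity, gives
$$\lambda_{t,k}\lesssim t^{-1/2+7/k}.\tag{11}$$

*Step 3: many directions receive little information.* For a unit vector $v\perp\theta^1$, Lemma 5 shows that eventually, uniformly in $v$,
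$$\langle v,w_t^1\rangle^2\le\langle v,\bar\theta_t^1-\theta^1\rangle^2\le4\beta_t^2\,v^\top\Sigma_t^1v.\tag{12}$$

Suppose that $d\ge k^2$. Put $\tau_j=\lceil n^{j/k}\rceil$ for $1\le j\le k$. Let $V$ be spanned by $\theta^1$ and the top $k-1$ eigenvectors of each of $\Sigma_{\tau_1}^1,\dots,\Sigma_{\tau_{k-1}}^1$. Then
$$\dim V^\perp\ge d-1-(k-1)^2\ge k.$$
For a unit vector $v\in V^\perp$, $j<k$ and $t\ge\tau_j$, we have $v^\top\Sigma_t^1v\le\lambda_{\tau_j,k}$. By (11) and (12), uniformly over such $v$,
$$v^\top(\Sigma_n^1)^{-1}v\le\tau_1+4\beta_n^2\sum_{j=1}^{k-1}\tau_{j+1}\lambda_{\tau_j,k}\lesssim n^{1/2+8/k}.$$

Suppose instead that $N_t$ is constant and $d>k$. Take $V=\operatorname{span}(\theta^1)$. Then $\dim V^\perp\ge k$, and Lemma 8 and (12) give the stronger bound $v^\top(\Sigma_n^1)^{-1}v\lesssim n^{1/2}$ for unit $v\in V^\perp$.

In both cases, the Courant–Fischer theorem gives $\lambda_{n,k}\gtrsim n^{-1/2-8/k}$. ∎

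### C.5 The Lower Bound

**Lemma 10.** *The number of central designs in a block is $\lesssim T^{(M-1)\kappa+16M/k}$.*

*Proof.* Fix $0<\eta<1/(Mk)$, and put $r=T^{-\kappa+\eta}$ and $\rho=T^{-\kappa-16/k}$. By (4), (8), (9) and Lemma 5, eventually throughout each block,
$$G_t(\theta_{t,j})\le r,\qquad\ell_t^m(\theta)\le r,\qquad r<1/(2M^2).$$

Let $x_t$ be central, and fix a sample $\vartheta=\theta_{t,j}$. For each $m$, the point $p=s_t+r\mathbf 1-Mr\,e_m$ lies in $\Delta$. Its gap is at most $r$, so $h(\vartheta)+s_t-Mr\,e_m$ is weakly dominated by an earlier design. The region newly dominated by $x_t$ therefore lies in the cube $h(\vartheta)+s_t-[0,Mr]^M$.

If also $f_\vartheta(x_t)\le f_\vartheta(x_i)+3\rho\mathbf 1$ for some $i<t$, then this region has volume at most
$$3M\rho(Mr)^{M-1}=CT^{-M\kappa-16/k+(M-1)\eta}.$$
By Lemma 9, this is eventually smaller than $\hat\alpha_t(x_t)$, the average of the sampled improvements. Hence every central step $t$ has a sample $j$ with
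$$f_{t,j}(x_t)\not\le f_{t,j}(x_i)+3\rho\mathbf 1\quad\text{for all }i<t.\tag{13}$$

*Suppose that $M\ge3$.* Work on $E_{2T}$, and call a step *narrow* if $\omega_t(x_t)\le\rho$. Since $\rho\ge1/T$, every other step has $b\sigma_t(x_t)>\rho/2$. By Lemma 2, the number of those steps is $\lesssim\rho^{-2}\le r\rho^{-M}$.

If $i<t$ are narrow central steps in the block, then (1) and (13) imply $\|f(x_i)-f(x_t)\|_\infty>\rho$. These vectors lie in $h(\theta)+\Delta-[0,r]^M$, whose $\rho$-neighborhood has volume at most $Cr$. There are therefore at most $Cr\rho^{-M}$ narrow central steps.

*Suppose that $M=2$.* For $i<t$ in the block, (4) and Lemmas 5 and 8 give $\ell_i^m(\theta_{t,j})\lesssim T^{-1/2}$. Since $k>64$, these losses are eventually at most $\rho$. Then (13) forces the central positions in the block to be more than $\rho$ apart. Their number is at most $C/\rho\le Cr\rho^{-2}$.

In both cases $r\rho^{-M}=T^{(M-1)\kappa+16M/k+\eta}$, and $\eta$ is arbitrarily small. ∎

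*Proof of parts (2) and (3).* Summing Lemma 10 over blocks proves (3).

Now consider any $n$ designs, of which $n'$ are central. Put $\delta=c(1+n')^{-1/(M-1)}$ with $c$ small. The sup-norm balls of radius $M\delta$ around the central positions cover at most half of
$$\Delta'=\{p\in\Delta:\ \min_mp^m\ge3/(4M)\}.$$
The corresponding balls around the other positions miss $\Delta'$.

Let $p\in\Delta'$ be uncovered and let $0\le\tau\le\delta$. The point $h(\theta)+p-\tau\mathbf 1$ is nonnegative and weakly dominated by $f(\mathcal X)$. By (7), it is not dominated by $f(X_n)$. The map $(p,\tau)\mapsto p-\tau\mathbf 1$ is injective with constant nonzero Jacobian. Consequently,
$$R_n\ge c(1+n')^{-1/(M-1)}.$$
If $a\ge a^*$, the bound $n'\le n$ gives $R_n\ge cn^{-\kappa}$. If $a<a^*$, part (3) gives
$$R_n\gtrsim n^{-\kappa-16M/(k(M-1))}\ge n^{-\kappa-32/k}.\qquad∎$$

## D Proof of Theorem 3

Work on $E_n$ with $\bar N=1$, and fix $\rho\in[2/n,b]$. Call a step $t\le n$ *deep* if $D_t(f_{t,1})>8\rho$, and *narrow* if $\omega_t(x_t)\le\rho$. By Lemma 2, at most $C\gamma_n(b/\rho)^2$ steps are not narrow. Divide the steps into at most $1+\gamma_n$ epochs according to $\lfloor\Gamma_t\rfloor$.

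Let $i<t$ be deep narrow steps in the same epoch. Lemma 2 gives $\omega_i(x_t)\le3\rho$. We claim that there is no $\tau\in\mathbb R$ with
$$\|f(x_t)-f(x_i)-\tau\mathbf 1\|_\infty\le\rho.$$
Suppose there were. By (1),
$$f_{t,1}(x_t)-f_{t,1}(x_i)\le(\tau+3\rho)\mathbf 1.$$
The sampled margin of $x_t$ exceeds $8\rho$, so $\tau>5\rho$. Applying (1) to the earlier sample gives
$$f_{i,1}(x_t)-f_{i,1}(x_i)\ge(\tau-5\rho)\mathbf 1.$$
Thus $x_t$ had a strictly larger margin than $x_i$ at step $i$, which contradicts the choice of $x_i$.

By the claim, the vectors $(f^m(x_t)-f^M(x_t))_{m<M}\in[-2b,2b]^{M-1}$ of the deep narrow steps in one epoch are more than $\rho$ apart in the sup norm. There are at most $(1+4b/\rho)^{M-1}$ of them. With $\nu=\max\{2,M-1\}$, the total number of deep steps on $E_n$ is therefore at most $C(1+\gamma_n)(b/\rho)^\nu$.

Since $D_t(f_{t,1})$ has the law of $D_t(f)$, and $D_t(f)\ge D_n(f)$,
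$$\mathbb P(D_n(f)>8\rho)\le\frac1n\sum_{t\le n}\mathbb P(t\text{ is deep})\le\frac{C(1+\gamma_n)}n\Big(\frac b\rho\Big)^\nu+n^{-4}.$$
Integrating the minimum of this bound and $1$ over $\rho$ gives
$$\mathbb E\min\{D_n(f),b\}\le Cb\big((1+\gamma_n)/n\big)^{1/\nu}.$$
On $E_n$ we have $D_n(f)\le b$, and Lemma 1(b) gives $R_n\le Mb^{M-1}D_n(f)$. The contribution of $E_n^c$ to $\mathbb ER_n$ is $O(n^{-2})$ by Cauchy–Schwarz. Since $b=C\sqrt{\log n}$, the theorem follows. ∎
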